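# Extreme errors of the maximum likelihood estimator in the sparse Rasch model below the connectivity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse Rasch model, each of $r$ individuals answers each of $t\asymp r$ items with probability $p$. Entrywise theory for the maximum likelihood estimator (MLE) requires $p\gtrsim\log r/r$. Below this threshold some scores are perfect or zero, and the usual remedy is to delete them and fit the rest. We ask how wrong the remaining, finite estimates can be. When $rp\to\infty$ and $rp=o(\log r)$, almost all of them are accurate, but the largest equals
$$\log\log r+\Big(\frac{4\log 2}{5}+o_p(1)\Big)\frac{\log r}{\log\{1/(q_1q_2)\}}.$$
Here $q_1$ is the proportion of individuals with no wrong answer and $q_2$ is the proportion of items with no correct answer. The second term is due entirely to joint estimation. Its constant comes from a sharp inequality valid for every design: each response adds at most $(\log4)/5$ to the range of the MLE. Requiring two correct and two wrong responses, instead of one of each, reduces the maximal error to $O(\log\log r)$.

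## 1 Introduction

Item response data record which individuals solved which test items. Under the model of Rasch (1960), an individual of ability $\alpha_i$ solves an item of difficulty $\beta_j$ with probability
$$\mu(\alpha_i-\beta_j),\qquad \mu(x)=\frac{e^x}{1+e^x}.$$
Haberman (1977) developed the asymptotic theory of the joint MLE for complete data, and Chen et al. (2023) allowed missing responses. Peng et al. (2025) studied the Erdős–Rényi design, in which each individual–item pair is observed independently with probability $p$. For $t\asymp r$ and $p\ge C\log r/r$, they bounded the maximal error of the MLE by a multiple of $\{\log r/(rp)\}^{1/2}$.

Results for the closely related Bradley–Terry model stop at the same point. Chen et al. (2019) and Chen et al. (2022) need an average degree of at least logarithmic order, and the expansions of Gao et al. (2023) need somewhat more. The recent bounds of Yang and Ma (2026) and Han et al. (2026) cover general graphs, but need a large algebraic connectivity.

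Below this threshold the MLE does not exist for the full data. In practice, one then removes the individuals and items with extreme scores and reports the MLE of the others. *How large are the errors of these finite estimates?* A single mistake in a test of length $m$ gives an ability estimate near $\log m$, which suggests the answer $\log\log r$. We show that this guess is wrong.

We make three contributions. First, we find the largest possible range of a finite MLE in terms of the number of responses. Second, we show that a sparse random design contains small configurations that are asymptotically extremal for this inequality. This determines the $k$th largest estimate, with its exact constant, for $k\le r^{1-\epsilon}$ throughout the regime $1\ll rp\ll\log r$. Third, we show that a slightly stricter deletion rule removes these configurations.

Several ideas come from earlier work. We extend the leave-one-out method of Chen et al. (2019, 2022) and Peng et al. (2025) by leaving out a growing set of nodes, and we replace strong convexity, which fails here, by an $\ell_1$ stability bound. Level sets of the MLE were used by Han et al. (2023) and Yang and Ma (2026). Extracting an expander by deleting a poorly expanding set is a standard device; see Krivelevich (2018). Two other studies are close in spirit. Shah (2022) asks how high a sequential Elo rating can climb in a given number of games. Cai and Perarnau (2020) trace the smallest stationary probability of a random digraph to rare thin neighbourhoods. Neither concerns the MLE.

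Section 2 states the results, Section 3 discusses their limits, and Section 4 contains all proofs.

*Notations.* We put $n=r+t$, $d=np$, $L=(\log n)/d$ and $\gamma=(\log 4)/5$. The letters $c,C$ denote positive constants whose values may vary. "With high probability" means with probability tending to one as $r\to\infty$.

## 2 Main results

Let $V=[n]$, where the first $r$ nodes are the individuals and the others are the items. Write $\theta=(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_t)$, with true value $\theta^*$. We record a correct response as an arc from the individual to the item, and a wrong response as an arc in the opposite direction. For $v,w$ on opposite sides, the arc $v\to w$ is thus present with probability
$$\pi_{vw}=p\,\mu(\theta_v^*-\theta_w^*).$$
Each pair carries at most one arc, and different pairs are independent. Set $\pi_{vw}=0$ for nodes on the same side.

Let $G$ be the underlying undirected graph, and write $v\sim w$ for adjacency in $G$. A set of nodes is *connected* if it induces a connected subgraph of $G$. It is *strongly connected* if the induced digraph is.

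### 2.1 Maximum likelihood estimation

The negative log-likelihood is $\ell(x)=-\sum_{v\to w}\log\mu(x_v-x_w)$. Call $f_{vw}=\mu(x_w-x_v)$ the *flow* on the arc $v\to w$. Then
$$\frac{\partial\ell}{\partial x_v}=\sum_{w\sim v}\big\{\mu(x_v-x_w)-1_{\{v\to w\}}\big\}=\sum_{w\to v}f_{wv}-\sum_{v\to w}f_{vw}.\tag{1}$$
The likelihood equations therefore say that flow is conserved at every node. A minimiser of $\ell$ exists and is unique up to an additive constant if and only if the digraph is strongly connected (Zermelo, 1929; Ford, 1957; Fischer, 1981).

Let $\mathcal C_\nu$ be the largest set of nodes within which every node has at least $\nu$ incoming and $\nu$ outgoing arcs. It is found by repeatedly deleting nodes that violate this requirement. In particular, $\mathcal C_1$ is the result of the usual deletion of extreme scores. We write $\hat\theta$ for the MLE based on the responses within $\mathcal C_1$, and $\check\theta$ for the MLE based on those within $\mathcal C_2$. Each is identified by setting its median to zero.

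### 2.2 Range of the MLE

The first result involves no randomness.

**Theorem 1 (Largest possible range).** *For any strongly connected data set with $R$ responses, the MLE $x$ satisfies*
$$\max_v x_v-\min_v x_v\le\frac{\log4}{5}\,R .$$
*Equality is attained for every $R=5m$ with $m\ge2$.*

### 2.3 Extreme errors of the MLE

We work under two conditions.

**Condition 1.** The ratio $t/r$ is bounded away from zero and infinity, and $\|\theta^*\|_\infty\le K$ for a constant $K$.

**Condition 2.** $rp\to\infty$ and $rp=o(\log r)$.

Condition 1 is the setting of Peng et al. (2025). Condition 2 says that $d\to\infty$ and $L\to\infty$, and either may diverge arbitrarily slowly. Most estimates remain accurate in this regime.

**Proposition 1 (Existence and typical error).** *Under Conditions 1 and 2, with high probability $\mathcal C_1$ and $\mathcal C_2$ are strongly connected and contain $n-o(n)$ nodes. Moreover, after a common shift of size at most $K+1$, all but $O(nd^{-1/6})$ coordinates of $\hat\theta$ are within $2d^{-1/6}$ of their true values. The same holds for $\check\theta$.*

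Let $\lambda_v=\sum_w\pi_{wv}$ be the expected number of arcs into $v$, and define
$$q_1=\frac1r\sum_{v\le r}e^{-\lambda_v},\qquad q_2=\frac1t\sum_{v>r}e^{-\lambda_v},\qquad \Lambda=\log\frac1{q_1q_2}.$$
Since $cd\le\lambda_v\le d$, we have $\Lambda\asymp rp$.

**Theorem 2 (Exact size of the extreme estimates).** *Assume Conditions 1 and 2 and fix $\epsilon>0$. Let $A\subseteq V$ and the integer $k$ be nonrandom, with $1\le k\le|A|r^{-\epsilon}$. Then the $k$th largest of the values $\hat\theta_v$, $v\in A\cap\mathcal C_1$, equals*
$$\log\log r+\Big(\frac{4\log2}{5}+o_p(1)\Big)\frac{\log(|A|/k)}{\Lambda}.\tag{2}$$

**Remark 1.** Since $\theta^*$ is bounded, (2) also gives the $k$th largest error. Reversing all arcs gives the corresponding result for the smallest estimates. For example, if $r=t$ and $\theta^*=0$, then
$$\max_{v\in\mathcal C_1}|\hat\theta_v-\theta^*_v|=\log\log r+(0.5545\ldots+o_p(1))\frac{\log r}{rp}.$$
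Above the threshold, the bound of Peng et al. (2025) is the square root of $\log r/(rp)$. Below it, the error is at least linear in this ratio.

**Remark 2.** Individual $v$ gives no wrong answer with probability $(1+o(1))e^{-\lambda_v}$, independently of the other individuals, and $rq_1\to\infty$. Hence $q_1$ may be replaced in (2) by the observed proportion of such individuals, and likewise for $q_2$. The number of extreme scores thus predicts the size of the worst finite estimate.

**Remark 3.** If all other parameters were known, the MLE $y$ of $\theta_v$ would equate $\sum_{w\sim v}\mu(\theta_w^*-y)$ with the number of arcs into $v$. When $y$ is finite this number is at least one, so $y\le K+\log\deg(v)$. With high probability this is at most $\log\log r+O(1)$ for all $v$, by Lemma 3 below. Theorem 2 shows that $r^{1-\epsilon}$ joint estimates exceed all of these oracle estimates by a diverging margin.

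The lower bound in Theorem 2 comes from the following configuration. An individual makes exactly one mistake and heads five chains. Along each chain, an item is solved only by the preceding individual, and an individual fails only the preceding item. The single mistake supplies a flow of less than one, so some chain carries less than $1/5$. The estimates must then drop by more than $\log4$ at every step of that chain.

### 2.4 A stricter deletion rule

Such chains cannot survive in $\mathcal C_2$, and no other configuration takes their place.

**Theorem 3 (Error after stricter deletion).** *Under Conditions 1 and 2, with high probability*
$$\max_{v\in\mathcal C_2}|\check\theta_v-\theta_v^*|\le\log\log r+C\log\frac{\log r}{rp}=O(\log\log r).$$

Discarding a further $o(n)$ nodes therefore reduces the second term of (2) to the order of its logarithm.

## 3 Discussion

Below the connectivity threshold, the MLE is accurate for almost every individual and item. Its largest errors are governed by an extremal problem for flows and by the frequencies of extreme scores.

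Three issues remain. First, the results are asymptotic, and our bounds on the remainder in (2) decay slowly. We make no claim about its accuracy in small samples. Second, we have not found the exact constant when $rp$ is fixed. Third, the proofs use $t\asymp r$. Since a chain needs poorly measured nodes on both sides, we expect the second term of (2) to disappear when every item receives many more than $\log r$ responses.

## 4 Appendix

### 4.1 Preliminaries

Given a vector $x$, call $x_v$ the *height* of $v$. For an edge $e=\{v,w\}$, put
$$\Delta_e=|x_v-x_w|,\qquad g_e=\mu(-\Delta_e)\le\min\{1/2,\exp(-\Delta_e)\}.$$
The flow on $e$ is $g_e$ if its arc points downward, and $1-g_e$ otherwise. An edge *crosses* the level $h$ if exactly one of its ends is higher than $h$.

**Lemma 1.** *Let $x$ be the MLE on a strongly connected set $\mathcal C$, and let $\emptyset\ne W\subsetneq\mathcal C$. Suppose that every edge between $W$ and $\mathcal C\setminus W$ has its higher end in $W$. Then the sum of $g_e$ over these edges equals the number of arcs from $\mathcal C\setminus W$ to $W$. In particular, it is at least one.*

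*Proof.* Equate the flow $\sum g_e$ leaving $W$ with the flow $\sum(1-g_e)$ entering it. ∎

**Lemma 2.** *Let $\phi(g)=1/\log\{(1-g)/g\}$, so that $\phi(g_e)=1/\Delta_e$. If finitely many $g_i\in(0,1/2)$ satisfy $\sum g_i\ge1-\delta$ with $\delta\ge0$, then $\sum\phi(g_i)\ge1/\gamma-5\delta$.*

*Proof.* With $\Delta=1/\phi(g)$, we have $\phi'(g)=\{2\cosh(\Delta/2)/\Delta\}^2$. This decreases in $\Delta$ on $(0,\log9]$, because there $(\Delta/2)\tanh(\Delta/2)\le0.8\log3<1$. Hence $\phi$ is convex on $[1/10,1/2)$. For $g<1/10$,
$$\phi(g)/g=(1+e^\Delta)/\Delta\ge10/\log9>4.5 .$$

Let $a_jg+b_j$ be the tangent to $\phi$ at $1/j$. Then
$$a_5=\frac{25}{4\log^24}=3.25\ldots,\quad b_5=0.07\ldots,\qquad a_4=\frac{16}{3\log^23}=4.41\ldots,\quad b_4=-0.19\ldots.$$
Suppose that $m$ of the $g_i$ are at least $1/10$. Both slopes are below $4.5$, so $\sum\phi(g_i)\ge a_j(1-\delta)+mb_j$ for $j=4,5$.

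If $m\ge5$, take $j=5$ to obtain the lower bound $5/\log4-a_5\delta$. If $m\le4$, take $j=4$ to obtain $4/\log3-a_4\delta$. Finally, $4/\log3>5/\log4$ because $4^4>3^5$. ∎

Except in Section 4.3, we assume from now on that Conditions 1 and 2 hold and that $r$ is large. For disjoint sets $P,Q$, let $e(P,Q)$ be the number of edges between them and $M(P,Q)$ the number of individual–item pairs between them. Call $v\in P$ *weak for $P$* if it has at most one arc to $V\setminus P$, or at most one arc from $V\setminus P$. Counting spanning trees gives
$$\sum_{|P|=s}\mathbb P(P\text{ is connected})\le\binom ns s^{s-2}p^{s-1}\le n(3d)^s.\tag{3}$$

**Lemma 3.** *For a large constant $C_0$, the event $\mathcal G$ on which (a)–(f) all hold has high probability.*

- *(a) $e(P,Q)\ge pM(P,Q)/2-10n$ for all disjoint $P,Q$.*
- *(b) $\sum_v\deg(v)^2\le nd^3$, at most $n/d$ degrees exceed $2d$, and no degree exceeds $\log n$.*
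- *(c) $\|\nabla\ell(\theta^*)\|_1\le nd^{2/3}$.*
- *(d) Every set of $s\le d^{-1/2}\log n$ nodes spans at most $s$ edges.*
- *(e) $e(P,V\setminus P)\le3d(|P|+L)$ for every connected $P$.*
- *(f) Fewer than half the nodes of $P$ are weak for $P$ whenever $|P|=\lfloor n/d^3\rfloor$, and whenever $P$ is connected with $C_0L\le|P|\le n/d^3$.*

*Proof.* (a) Only the case $pM(P,Q)>20n$ matters. Chernoff's bound then gives a failure probability of at most $e^{-5n/2}$, and there are $3^n$ pairs of sets.

(b), (c) Use Markov's inequality with the bounds
$$\mathbb E\deg(v)^2\le2d^2,\qquad \mathbb P(\deg(v)>2d)\le e^{-d/3},$$
$$\mathbb P(\deg(v)>\log n)\le(3/L)^{\log n},\qquad \mathbb E|\partial_v\ell(\theta^*)|\le\sqrt d.$$

(d) It suffices to consider connected sets. The expected number with $s$ nodes and more than $s$ edges is at most $\binom ns s^{s+2}p^{s+1}\le(3d)^ss^2p=n^{-1+o(1)}$.

(e) For $|P|=s$, an exponential moment bound gives a failure probability of at most $n^{-3}e^{-ds}$. This event is independent of the edges inside $P$, so we may sum using (3).

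(f) For $|P|=s\le n/d^3$, each node of $P$ is weak with probability at most $e^{-cd}$. These events are independent of each other and of the edges inside $P$. So at least half are weak with probability at most $2^se^{-cds/2}$. Use $\binom ns\le(3d^3)^s$ in the first case and (3) in the second. ∎

Fix a constant $c_0$ with $0<c_0\le rt/(64n^2)$. Let $G'$ be a subgraph of $G$, with edge counts $e'$. Call a set $H$ *expanding in $G'$* if its nodes have $G'$-degree at most $2d$ and
$$e'(P,H\setminus P)\ge c_0d|P|\quad\text{for all }P\subseteq H\text{ with }|P|\le|H|/2 .$$

**Lemma 4.** *On $\mathcal G$, let $G'$ be obtained by deleting at most $n$ edges from $G$. Let $W$ consist of $n-o(n)$ nodes of $G'$-degree at most $2d$. Then $W$ contains a set $H$ that is expanding in $G'$, with $|W\setminus H|\le Cn/d$.*

*Proof.* Let $P\subseteq W$ with $|P|\le2n/3$. Consider the fraction of the individuals of $W$ that lie in $P$, and the corresponding fraction of the items. The smaller is at most $3/4$ and the larger is at least $|P|/n$. Hence $M(P,W\setminus P)\ge rt|P|/(16n)$, and Lemma 3(a) gives
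$$e'(P,W\setminus P)\ge2c_0d|P|-11n .$$
Let $P_0$ be a largest such set with $e'(P_0,W\setminus P_0)\le c_0d|P_0|$. The display shows that $|P_0|\le11n/(c_0d)$. Take $H=W\setminus P_0$. If some $P\subseteq H$ violated expansion, then $P_0\cup P$ would contradict the choice of $P_0$. ∎

Put $\tau=d^{-1/6}$. The next lemma requires no bound on $x$, and no bound on $y$ outside $H$.

**Lemma 5.** *Let $\ell'$ be the negative log-likelihood of the responses in $G'$, and let $H$ be expanding in $G'$. Suppose that $|y_v|\le K+1$ on $H$ and $\|\nabla\ell'(x)-\nabla\ell'(y)\|_1\le b$. Then, for some $a\in\mathbb R$,*
$$\#\{v\in H:|x_v-y_v-a|>\tau\}\le Cb/(d\tau).$$

*Proof.* Let $a$ be a median of $x-y$ on $H$, and put $\psi_v=\min\{\tau,(x_v-y_v-a)_+\}$. By (1),
$$\tau b\ge\psi^\top\{\nabla\ell'(x)-\nabla\ell'(y)\}=\sum_{\{v,w\}\in G'}(\psi_v-\psi_w)\{\mu(x_v-x_w)-\mu(y_v-y_w)\}.$$
Every term is nonnegative. For an edge inside $H$ the term is at least $c(\psi_v-\psi_w)^2$, since $\mu'\ge c$ on $[-2K-3,2K+3]$.

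Apply expansion to the level sets of $\psi^2$, and then the Cauchy–Schwarz inequality. With edge sums taken inside $H$,
$$c_0d\sum_{v\in H}\psi_v^2\le\sum|\psi_v^2-\psi_w^2|\le\Big\{\sum(\psi_v-\psi_w)^2\Big\}^{1/2}\Big\{4d\sum_{v\in H}\psi_v^2\Big\}^{1/2}.$$
Hence $d\sum_{v\in H}\psi_v^2\le C\tau b$, which bounds the number of nodes with $x_v-y_v-a>\tau$. The other sign is symmetric. ∎

### 4.2 Existence of the MLE and clusters of large estimates

The following construction is made separately for $\nu=0$ and $\nu=2$. For $S\subseteq V$, let $V^S$ be the largest subset of $V\setminus S$ within which every node has at least $\nu$ incoming and $\nu$ outgoing arcs. Thus $V^S=V\setminus S$ when $\nu=0$. Let $G^S$ be the graph on $V$ that keeps only the edges inside $V^S$, and let $\ell^S$ be its negative log-likelihood.

We build an approximate minimiser $x^S$ of $\ell^S$ as follows.

1. On each strongly connected component of these data, take the MLE.
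2. Stack the components so that all arcs between them point downward. Make the gaps so large that nodes in different components differ in height by more than $n$, and the total flow between components is at most $1/2$.
3. Shift the result so that $x^S-\theta^*$ has median zero.

By (1), $\|\nabla\ell^S(x^S)\|_1\le1$. Let $H^S$ be a largest subset of $\{v\in V^S:|x^S_v-\theta_v^*|\le2\tau\}$ that is expanding in $G^S$. All choices follow a fixed rule, so $H^S$ depends only on the pairs inside $V\setminus S$. We write $x=x^\emptyset$.

**Lemma 6.** *On $\mathcal G$, let $S$ be empty or connected, with $|S|\le\log n$. Let $F$ be the total flow under $x$ on the arcs between $V^S$ and $V^\emptyset\setminus V^S$. Then:*

- *(i) $|V\setminus H^S|\le C\tau n$, and $H^S$ lies in one strongly connected component of the data on $V^S$;*
- *(ii) all but $C(1+F)/(d\tau)$ nodes $w\in H^S$ satisfy $|x_w-\theta_w^*|\le8\tau$;*
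- *(iii) $F\le Cd(|S|+L)$.*

*Proof.* We first show that $|V\setminus V^S|<n/d^3$. This is clear for $\nu=0$. For $\nu=2$, delete $S$ and then delete violating nodes one at a time. If the deleted set $P$ reached size $\lfloor n/d^3\rfloor$, every node of $P\setminus S$ would be weak for $P$, contrary to Lemma 3(f). By Lemma 3(b) and the Cauchy–Schwarz inequality, $G^S$ therefore lacks at most $n$ edges of $G$. In particular, $F\le n$.

(i) Lemma 3(c) gives $\|\nabla\ell^S(x^S)-\nabla\ell^S(\theta^*)\|_1\le Cnd^{2/3}$. Apply Lemma 4 to the nodes of degree at most $2d$, and then Lemma 5 with $y=\theta^*$. All but $C\tau n$ coordinates of $x^S-\theta^*$ lie within $\tau$ of some $a$, and the median condition forces $|a|\le\tau$. Now apply Lemma 4 to the nodes of $V^S$ that have degree at most $2d$ and error at most $2\tau$. This gives the size of $H^S$. Since $x^S$ is bounded on $H^S$, this set meets only one component.

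(ii) By (1), $\|\nabla\ell^S(x)\|_1\le1+F$. Lemma 5 with $y=x^S$ gives $|x_w-x_w^S-a'|\le\tau$ for some $a'$, outside an exceptional set of the stated size. This size is $o(n)$, so some nonexceptional node lies in $H^\emptyset\cap H^S$. Hence $|a'|\le5\tau$, and (ii) follows.

(iii) For $S=\emptyset$ we have $F=0$, and for $\nu=0$ the claim follows from Lemma 3(e). Otherwise, let $P$ be the connected component of $V\setminus V^S$ that contains $S$. For any other component $P'$, the set $V^S\cup(V^\emptyset\cap P')$ meets the degree requirement and avoids $S$. By maximality, $V^\emptyset\cap P'=\emptyset$. Thus $V^\emptyset\setminus V^S\subseteq P$.

Maximality also shows that every node of $P\setminus S$ is weak for $P$. By Lemma 3(f), $|P|\le\max\{2|S|,C_0L\}$. Since $F\le e(P,V\setminus P)$, Lemma 3(e) completes the proof. ∎

Let $B=\{v\in V^\emptyset:x_v>K+1\}$.

**Lemma 7.** *Let $N=\lceil C_1L\rceil$ for a large constant $C_1$. With high probability, every connected subset of $B$ has fewer than $N$ nodes. The same holds for $\{v\in V^\emptyset:x_v<-K-1\}$.*

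*Proof.* Fix $S$ with $|S|=N$, and condition on all pairs inside $S$ and all pairs inside $V\setminus S$. By Lemma 6(i), we need only consider outcomes for which $S$ is connected and $|V\setminus H^S|\le C\tau n$.

Fix a small $\eta>0$. By the inequalities of Chernoff and Bernstein, the following hold with conditional probability at least $1-e^{-cdN}$:
$$e(S,H^S)\ge c_1dN,\qquad e\big(S,V\setminus(S\cup H^S)\big)\le\eta dN,$$
$$\sum_{v\in S,\ w\in H^S,\ v\sim w}\big\{1_{\{v\to w\}}-\mu(\theta_v^*-\theta_w^*)\big\}\le\eta dN .$$
Here $c_1$ does not depend on $\eta$, and $c$ does not depend on $C_1$.

Suppose that these bounds hold, that $\mathcal G$ occurs and that $S\subseteq B$. Sum (1) for $\ell^\emptyset$ over $S$. The edges inside $S$ cancel, and we obtain
$$\sum_{v\in S,\ w\in H^S,\ v\sim w}\{\mu(x_v-x_w)-\mu(\theta_v^*-\theta_w^*)\}\le1+2\eta dN.\tag{4}$$
By Lemma 6(ii) and (iii), at most $CN/\tau=O(d^{-5/6}\log n)$ nodes of $H^S$ are exceptional. By Lemma 3(d), they account for $o(dN)$ terms of (4), each at least $-1$. In every other term,
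$$x_v-x_w\ge\theta_v^*-\theta_w^*+1-8\tau,$$
so the term is at least a constant $c_2>0$. This contradicts (4) if $\eta<c_1c_2/3$.

By (3), the probability that $\mathcal G$ occurs and $B$ contains a connected set of size $N$ is at most $n(3d)^Ne^{-cdN}$. This tends to zero for large $C_1$. Reversing the arcs gives the second claim. ∎

*Proof of Proposition 1.* Take $\nu=0$, and let $\mathcal C$ be the strongly connected component containing $H^\emptyset$. Clearly $\mathcal C\subseteq\mathcal C_1$. Suppose that $v\in\mathcal C_1\setminus\mathcal C$. By symmetry, assume that its component lies above $\mathcal C$.

The nodes from which $v$ can be reached then form a connected subset of $B$ that no arc enters. This set contains a cycle, found by following incoming arcs within $\mathcal C_1$. By Lemma 7 it has fewer than $N$ nodes. The expected number of connected sets of this size that contain a cycle and have no entering arc is at most
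$$\sum_{1\le s<N}\binom ns s^sp^se^{-cds}\le\sum_{s\ge1}(3de^{-cd})^s\to0 .$$
Hence $\mathcal C_1=\mathcal C$ with high probability.

Now take $\nu=2$, so that $V^\emptyset=\mathcal C_2$. If this set is not strongly connected, then its highest or its lowest component misses $H^\emptyset$. By Lemma 7, that component has $s<N$ nodes. It also spans at least $2s$ arcs, which contradicts Lemma 3(d).

In both cases the MLE differs from $x$ by a constant. This constant is at most $K+1$ in absolute value, because $H^\emptyset$ contains most nodes. The remaining claims follow from Lemma 6(i). ∎

### 4.3 Proof of Theorem 1

Let $\min x\le h<\max x$, and apply Lemma 1 to $\{v:x_v>h\}$. Lemma 2 then gives
$$\sum_{e\text{ crossing }h}1/\Delta_e\ge1/\gamma .$$
Integrate over $h$. Each edge contributes at most one, so $R\ge(\max x-\min x)/\gamma$.

For equality, join two nodes $u,v$ by five internally disjoint paths of length $m$. This graph is bipartite. Direct four paths from $u$ to $v$ and one from $v$ to $u$. Let the height fall by $\log4$ along each edge on the way from $u$ to $v$. The four paths carry flow $1/5$ each, and the fifth carries $4/5$. Flow is conserved, so these heights are the MLE. Their range is $m\log4$. ∎

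### 4.4 Proof of Theorem 2

We take $\nu=0$ and write $\mathcal C=\mathcal C_1$. Since $\hat\theta-x$ is a bounded constant on $\mathcal C$, it suffices to prove (2) for $x$. Put
$$D=\log(|A|/k),\qquad h_0=\log\log n+2\log L .$$
Then $D\asymp\log n$ and $D/\Lambda\asymp L$. Both $h_0$ and $\log d$ equal $\log\log r+o(L)$. Fix $\eta\in(0,1)$.

#### 4.4.1 The upper bound

Call $U$ *sheltered* if it is connected, $|U|\le N$, and at most $2N$ arcs enter it. Let $m(U)$ be the smaller of its numbers of individuals and items.

**Lemma 8.** *With high probability, every $v\in\mathcal C$ with $x_v>h_0$ lies in a sheltered set $U$ such that $x_v\le h_0+2\gamma\,m(U)+o(L)$, uniformly in $v$.*

*Proof.* We work on $\mathcal G$ and on the events of Lemma 7 and Proposition 1.

*Step 1: the set $U$.* Let $\Gamma$ be the connected component of $B$ containing $v$. Let $U\subseteq\Gamma$ be the connected component of $\{w\in\mathcal C:x_w>h_0\}$ containing $v$. Let $E$ be the set of edges inside $\Gamma\cap\mathcal C$ that meet $U$. By Lemmas 7 and 3(d), $\Gamma$ spans at most $N$ edges, so $|E|\le N$.

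Any other edge inside $\mathcal C$ that meets $U$ ends at height at most $K+1$. By Lemma 3(b), the sum of $g_e$ over those edges is at most
$$\delta:=N(\log n)\,e^{K+1-h_0}=O(1/L).\tag{5}$$
By Lemma 1, at most $N/2+\delta$ arcs enter $U$ from $\mathcal C$. An arc entering $U$ from outside $\mathcal C$ starts in a higher component, and hence in $\Gamma$. There are at most $N$ of these. Thus $U$ is sheltered.

Applying Lemma 1 to $\{w\in U:x_w>h\}$ also gives
$$\sum_{e\in E\text{ crossing }h}g_e\ge1-\delta\qquad(h_0\le h<x_v).\tag{6}$$

*Step 2: a subgraph with few leaves.* Let the integer $j$ tend to infinity so slowly that $j^j=o(L)$. By the pigeonhole principle, there is $\rho\in\{j^{-1},\dots,j^{-j}\}$ such that at most $N/j$ edges of $E$ have $g_e\in[\rho/j,\rho)$. Likewise, there is $h_1=h_0+i\log(1/\rho)$, with $1\le i\le j$, such that at most $N/j$ nodes of $U$ have height in $(h_1-\log(1/\rho),h_1]$.

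Let $T$ consist of the edges of $E$ that have $g_e\ge\rho$ and an end higher than $h_1$. These edges have $\Delta_e<\log(1/\rho)$. So both of their ends lie in $U$, and at most $N/j$ leaves of $T$ have height at most $h_1$.

Consider a leaf $w$ higher than $h_1$. By conservation of flow, a signed sum of the $g_e$ over the edges of $\mathcal C$ at $w$ is an integer. The one edge of $T$ at $w$ has $g_e\in[\rho,1/2]$. The other edges of $E$ at $w$ therefore have total $g_e$ at least $\rho-\delta\ge\rho/2$, while each has $g_e<\rho$. Either one of them has $g_e\in[\rho/j,\rho)$, or there are more than $j/2$ of them. At most $2N/j$ nodes are of the first kind, and at most $4N/j$ are of the second. Hence $T$ has at most $7N/j$ leaves.

Suppose that $T$ meets $a$ individuals and $b$ items. Lemma 3(d) gives $|T|\le a+b$. Counting degrees on either side gives $|T|\ge2\max(a,b)-7N/j$. Together these yield
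$$|T|\le2m(U)+7N/j.\tag{7}$$

*Step 3: integration over levels.* Since $h_1-h_0\le j^2\log j=o(L)$, we may assume that $x_v>h_1$. For $h_1\le h<x_v$, (6) and Lemma 2 give
$$\sum_{e\in T\text{ crossing }h}\frac1{\Delta_e}\ge\frac1\gamma-5\delta-5\sum_{\substack{e\in E\text{ crossing }h\\ g_e<\rho}}g_e .$$
Integrate over $h$, using $g_e\Delta_e\le\rho\log(1/\rho)$ when $g_e<\rho$. This gives
$$|T|\ge(x_v-h_1)(1/\gamma-5\delta)-5N\rho\log(1/\rho).$$
Combining this with (7) proves the lemma. ∎

We next count sheltered sets. Fix $U$ with $|U|=s\le N$, and let $Y$ be the number of arcs entering it. The variable $Y$ is independent of the edges inside $U$. Since $(3d)^N=n^{o(1)}$ and $\lambda_w\le d$,
$$\mathbb P(Y\le2N)\le d^{2N}\,\mathbb E\,d^{-Y}\le d^{2N}\exp\Big\{-\Big(1-\frac1d\Big)\Big(\sum_{w\in U}\lambda_w-s^2p\Big)\Big\}\le n^{o(1)}\prod_{w\in U}e^{-\lambda_w}.$$
Fix a node $v$. The expected number of sheltered sets consisting of $v$, $a$ other individuals and $b$ other items is therefore at most
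$$n^{o(1)}s^{s-2}p^{s-1}\frac{(rq_1)^a(tq_2)^b}{a!\,b!}\le n^{o(1)}(3d)^sq_1^aq_2^b,\qquad s=a+b+1 .$$
Sum over $a,b\ge m-1$ with $s\le N$, and use $e^\Lambda=n^{o(1)}$. We obtain
$$\mathbb P\{v\text{ lies in a sheltered }U\text{ with }m(U)\ge m\}\le n^{o(1)}e^{-m\Lambda}.$$

Take $m=\lceil(1+\eta)D/\Lambda\rceil$. The expected number of such $v\in A$ is at most $kn^{o(1)}e^{-\eta D}=o(k)$. By Markov's inequality and Lemma 8, with high probability fewer than $k$ nodes of $A\cap\mathcal C$ are higher than
$$h_0+2\gamma(1+\eta)D/\Lambda+o(L).$$

#### 4.4.2 The lower bound

Now put $m=\lfloor(1-\eta)D/(5\Lambda)\rfloor$ and $s=10m+1=O(L)$. A *spider* is a list of $s$ distinct nodes, consisting of a hub in $A$ and five legs of $2m$ nodes each. The nodes of a leg alternate between the two sides, starting opposite the hub. The last node of a leg is its *foot*. A spider *occurs* if

- all arcs leading away from the hub along the legs are present,
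- exactly one arc points to the hub, and it comes from outside the spider, and
- no other arc points to any node of the spider.

Let $Z$ be the number of spiders that occur.

*Step 1: the first moment.* Since $snp^2\to0$ and $s^2p\to0$, a spider with node set $S$ occurs with probability
$$(1+o(1))\,\lambda_{\rm hub}\prod_{\text{leg arcs }v\to w}\pi_{vw}\prod_{w\in S}e^{-\lambda_w},\tag{8}$$
uniformly over spiders. For the same reason, two disjoint spiders both occur with probability $1+o(1)$ times the product of their probabilities.

The legs contain $5m$ individuals and $5m$ items, and $rq_1$ and $tq_2$ are both $n^{1-o(1)}$. Summing (8) one node at a time gives
$$\mathbb EZ\ge|A|e^{-d}(cd)^{10m}(q_1q_2)^{5m}\ge ke^{\eta D-d}\ge kn^{c}.\tag{9}$$

*Step 2: overlaps.* Let $Q$ count the ordered pairs of occurring spiders that share a node, including identical pairs. Following incoming arcs back from a shared node shows that the hub of one lies in the other.

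Condition on the occurrence of a spider with node set $S$, and on the arc into its hub. The pairs remain independent. Consider a second occurring spider with hub in $S$. Along its legs, a maximal run of nodes of $S$ begins at its own hub or at the first hub, and is determined by its last node. So there are at most $s^8$ ways to place nodes of $S$ in it: choose its hub, the ends of five initial runs, the position of the first hub if it appears on a leg, and the end of the run starting there.

Each remaining node needs an arc from its predecessor, which has conditional probability at most $2p$. It also needs to receive no arc from outside the two spiders, which has probability at most $e^{-cd}$. These requirements involve distinct pairs. Summing over the choice of such a node gives a factor of at most $2de^{-cd}\le1$.

Hence $\mathbb EQ\le2s^8\,\mathbb EZ$. By (8), (9) and Chebyshev's inequality, $Z/\mathbb EZ\to1$ in probability.

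*Step 3: attachment to the bulk.* Call an occurring spider with node set $S$ *attached* if the arc into its hub starts in $H^S$ and each foot sends at least $c_3d$ arcs to $H^S$. Here $c_3>0$ is a small constant.

Condition on occurrence and on the pairs inside $V\setminus S$, and suppose that $|V\setminus H^S|\le C\tau n$. The arc into the hub starts at any given node with probability $O(1/n)$. Each foot sends arcs to the nodes of $H^S$ on the opposite side independently, with probabilities at least $cp$. So the spider fails to be attached with probability $o(1)$, uniformly.

By Lemma 6(i), the expected number of unattached spiders on $\mathcal G$ is $o(\mathbb EZ)$. With high probability, at least $\mathbb EZ/2$ spiders are therefore attached, and $Q\le s^8(\log n)\,\mathbb EZ$. By the Cauchy–Schwarz inequality and (9), the attached spiders have at least $(\mathbb EZ/2)^2/Q\ge k$ distinct hubs.

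*Step 4: the height of a hub.* Consider an attached spider on $\mathcal G$. By Lemma 6(i), $S\cup H^S$ lies in one strongly connected component. This component has more than $n/2$ nodes, so it is $\mathcal C$.

Only one arc enters $S$, and its flow is less than one. The same amount leaves $S$ within $\mathcal C$, and at most $1/2$ goes to other components. Thus $F\le3$ in Lemma 6. The bound in Lemma 6(ii) is then less than one, so $x_w\ge-K-1$ for every $w\in H^S$.

By conservation at the hub, the first arc of some leg carries flow less than $1/5$. Each node of that leg has a single incoming arc, so the flow cannot increase along the leg. The height therefore falls by more than $\log4$ on each of its $2m$ arcs. At its foot, conservation gives
$$c_3d\,\mu(-K-1-x_{\rm foot})<1/5,$$
so $x_{\rm foot}\ge\log d-C$. Consequently,
$$x_{\rm hub}\ge\log d+2m\log4-C=\log\log r+2\gamma(1-\eta)D/\Lambda-o(L).$$
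This holds for at least $k$ nodes of $A\cap\mathcal C$. Since $\eta$ is arbitrary and $2\gamma=(4\log2)/5$, Theorem 2 follows. ∎

### 4.5 Proof of Theorem 3

Take $\nu=2$, and work on $\mathcal G$ and on the events of Lemma 7 and Proposition 1. Then $x$ is the MLE on $\mathcal C_2$. Let $\Gamma$ be a connected component of $B$. With $h_0$ as in Section 4.4, put
$$u_i=\#\{v\in\Gamma:x_v>h_0+3i\}\le N,\qquad i\in\mathbb Z .$$
We claim that $(3/2)^iu_i<N$ for all $i\ge0$. If not, choose $i\ge0$ to maximise $(3/2)^iu_i$. Then $u_i\ge1$, and $u_{i-j}\le(3/2)^ju_i$ for every $j\ge0$.

Let $h=h_0+3i$ and $W=\{v\in\Gamma:x_v>h\}$. The nodes of $W$ receive at least $2u_i$ arcs within $\mathcal C_2$. By Lemma 3(d), at most $u_i$ of these lie inside $W$. By Lemma 1, the sum of $g_e$ over the edges between $W$ and $\mathcal C_2\setminus W$ is therefore at least $u_i$.

We bound this sum from above. As in (5), the edges that leave $\Gamma$ contribute at most $\delta=O(1/L)$. For $j\ge0$, Lemma 3(d) shows that at most $u_{i-j-1}$ of the edges end at a node of $\Gamma$ with height in $(h-3j-3,h-3j]$. Each of these has $g_e\le\min(1/2,e^{-3j})$. Hence
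$$u_i\le\delta+u_i\Big\{\frac34+\sum_{j\ge1}e^{-3j}(3/2)^{j+1}\Big\}\le\delta+0.9\,u_i,$$
which is impossible. This proves the claim.

It follows that $u_i=0$ once $(3/2)^i\ge N$. So on $\mathcal C_2$,
$$x_v\le h_0+C\log N\le\log\log r+C\log L .$$
Reversing the arcs gives the matching lower bound on $x_v$. Since $\theta^*$ and $\check\theta-x$ are bounded, the theorem follows. ∎
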